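\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\pow}[1]{^{(#1)}}
\newcommand{\av}{{\bm a}}
\newcommand{\bv}{{\bm b}}
\newcommand{\cv}{{\bm c}}
\newcommand{\rv}{{\bm r}}
\newcommand{\uv}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\wv}{{\bm w}}
\newcommand{\xv}{{\bm x}}
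\newcommand{\zv}{{\bm z}}
\newcommand{\dv}{{\bm\delta}}
\newcommand{\xiv}{{\bm\xi}}
\newcommand{\Am}{{\bm A}}
\newcommand{\Rt}{\widetilde R}
\newcommand{\kt}{\widetilde\kappa}

\title{Training Structured Prediction Models with Top-$K$ Inference:\\
Tight Oracle Complexity for Every $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many calls to a top-$K$ inference procedure are needed to train a structural support vector machine. Pillutla, Roulet, Kakade and Harchaoui proved an accelerated rate for this problem. With top-$K$ inference, their rate applies only if truncation to $K$ outputs never changes the smoothed loss, and it depends on a spectral norm that can be exponentially large. We remove both restrictions. For $n$ examples, features of norm at most $R$, regularization $\lambda$ and accuracy $\eps$, let $\kappa=R^2/(\lambda\eps)$. For every $K$, our algorithm makes
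\[
\bigO\Big(\min\{\kappa,\ \sqrt{n\kappa},\ n\kappa^{1/3}\}+R_K^2/(\lambda\eps)\Big)
\]
calls in expectation, where $R_K\le R$ measures the spread of averages of $K$ feature vectors. The bound has no logarithmic factor, does not depend on the number of outputs, and is attained without knowing $\eps$. We prove a matching lower bound for randomized algorithms whenever $R_K\ge R/\sqrt K$. We also give a guarantee, for every $K$, for the top-$K$ surrogate that was previously used as a heuristic, and we extend the upper bound to nonlinear scores.
\end{abstract}

\section{Introduction}

A structural support vector machine is trained by solving
\begin{equation}\label{eq:prob}
\min_{\wv\in\reals^d}\Big[F(\wv):=\frac1n\sum_{i=1}^n f\pow{i}(\wv)+\frac\lambda2\norm{\wv}^2\Big],
\qquad f\pow{i}(\wv)=\max_{y\in\mcY}\,(\Am\pow{i}\wv+\bv\pow{i})_y .
\end{equation}
The output space $\mcY$ is finite but large, and it is accessed through an inference procedure. Let $R$ bound the row norms of the matrices $\Am\pow{i}$ and let $\Rt\ge R$ bound their spectral norms. For a target accuracy $\eps$, write $\kappa=R^2/(\lambda\eps)$ and $\kt=\Rt^2/(\lambda\eps)$. If inference returns the best output, the stochastic subgradient method solves \eqref{eq:prob} with $\bigO(\kappa)$ calls.

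\citet{pillutla} accelerated training by smoothing the maximum. Their Casimir algorithm makes $\widetilde\bigO(n+\sqrt{n\kappa\log|\mcY|})$ oracle calls with entropy smoothing and $\widetilde\bigO(n+\sqrt{n\kt})$ calls with $\ell_2^2$ smoothing (their Thm.~16 and Prop.~29). The first oracle sums over all of $\mcY$. For the second they substitute a surrogate computed from the $K$ best outputs. Their analysis covers the surrogate only when it coincides with the $\ell_2^2$ smoothing at every query, which may require $K=|\mcY|$. For a prescribed $K$ they present it as a heuristic.

We find the optimal rate for a prescribed $K$. It is expressed through
\[
Q(n,\kappa):=\min\{\kappa,\ \sqrt{n\kappa},\ n\kappa^{1/3}\}
\qquad\text{and}\qquad \kappa_K:=R_K^2/(\lambda\eps),
\]
where $2R_K$ bounds the distance between any two averages of $K$ rows of $\Am\pow{i}$. The choice $R_K=\min\{R,\Rt/\sqrt K\}$ is always valid, and much smaller values can be valid too.

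\begin{description}
\item[Smoothing with $K$ Outputs.] We construct a smoothing of the structural hinge loss that one top-$K$ call evaluates exactly. It is smooth up to a defect of order $R_K$. The same call determines its subgradients on a whole ball, up to an error of order $R_K$.

\item[A Faster Algorithm.] We solve \eqref{eq:prob} with $\bigO(Q(n,\kappa)+\kappa_K)$ calls (Thm.~\ref{thm:upper}). Compared with the Casimir bound, the exactness assumption and the logarithms disappear, $R$ replaces $\Rt$ in the accelerated term, and the square root becomes a cube root when $\kappa>n^3$. Any $K\ge\kt/Q(n,\kappa)$ makes $\kappa_K$ negligible. With the original surrogate alone, we obtain $\bigO(\sqrt{n\kt}+\kt/K)$ (Cor.~\ref{cor:surrogate}).

\item[Matching Lower Bounds.] Both terms are necessary (Thm.~\ref{thm:lower}). In particular, for fixed $K$, no algorithm attains $\widetilde\bigO(n+\sqrt{n\kt})$ without a further assumption.
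\end{description}

These bounds count inference calls; Remark~\ref{rem:cost} discusses running time. Sec.~\ref{sec:oracles} defines the oracles and Sec.~\ref{sec:smoothing} develops the smoothings. Sec.~\ref{sec:algo} presents and analyzes the algorithm, Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:ncvx} treats nonlinear scores.

\subsection{Related Work}

\begin{table}[t]
\caption{\small Oracle calls needed to solve \eqref{eq:prob}. The Casimir rows omit logarithmic factors and the dependence on the initial error. The last two rows omit only absolute constants.}
\label{tab:rates}
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Algorithm}&\textbf{Oracle}&\textbf{\# Oracle calls}\\
\midrule
Stochastic subgradient \citep{lsb}&max&$\kappa$\\
Block Frank--Wolfe \citep{bcfw}&max&$n+\kappa$\\
Casimir, entropy smoothing&exp&$n+\sqrt{n\kappa\log|\mcY|}$\\
Casimir, constant $\ell_2^2$ smoothing&surrogate, if exact&$n+\sqrt{n\kt}$\\
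Casimir, adaptive $\ell_2^2$ smoothing&surrogate, if exact&$n+\kt$\\
\midrule
Cor.~\ref{cor:surrogate}&surrogate, any $K$&$\sqrt{n\kt}+\kt/K$\\
Thm.~\ref{thm:upper} (tight by Thm.~\ref{thm:lower})&top-$K$, any $K$&$Q(n,\kappa)+\kappa_K$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Optimization with the $K$ Best Solutions}
Table~\ref{tab:rates} compares the rates. \citet{divmcuts} speed up cutting plane training empirically by adding several outputs at a time. The $k$FW method of \citet{kfw} uses the $k$ best vertices of a polytope. Its guarantee improves on that of Frank--Wolfe under strict complementarity and quadratic growth, once $k$ reaches the sparsity of the solution. \citet{garber} proves deterministic lower bounds proportional to $1/k$ for a $k$-fold sparse projection oracle. We assume nothing about the sparsity of the solution.

\paragraph{Incremental Algorithms}
With exact smoothing or proximal oracles, the rate $\sqrt{n\kappa}$ is well understood \citep{adaptsmooth,katyusha,vrpda}, and it is optimal for general Lipschitz convex components \citep{ws}. A top-$K$ call neither implements a proximal step nor can be implemented by one, so those results do not settle our question. Our inner step combines SVRG \citep{svrg} with the coupling of \citet{katyusha} and \citet{mig}, and it treats the non-smooth part as in \citet{lan}. Halving the smoothing level between stages is due to \citet{adaptsmooth}. \citet{rodomanov} analyze accelerated SVRG for approximately smooth components. Mode A below is a variant of these methods; the new ingredient behind Cor.~\ref{cor:surrogate} is Prop.~\ref{prop:surrogate}.

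\paragraph{Cube-Root Rates}
The exponent $1/3$ is that of acceleration with a ball optimization oracle \citep{ball}. \citet{inside} and \citet{asi} combined that framework with stochastic steps to minimize a maximum of losses, with polylogarithmic overhead. We avoid such overhead by stopping at the exit from the ball and damping the update. A related damping appears in \citet{ms}. For matrix games, \citet{kos} attain $\widetilde\bigO(\eps^{-2/3})$ matrix-vector products, and \citet{ks} give a nearly matching deterministic lower bound. In our setting, such products involve vectors with $|\mcY|$ entries.

\paragraph{Lower Bounds}
Prop.~\ref{prop:copies} is the classical argument of \citet{ny}, in the distributional form of \citet{bgp}, with repeated outputs. Prop.~\ref{prop:chains} scatters the links of a chain among the components, as \citet{inside} do for a maximum, and uses parallel hard instances as in \citet{ws}. We add a device that hides the links from top-$K$ queries of any norm while keeping the spectral norm bounded.

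\subsection{Notation}
The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $[n]=\{1,\dots,n\}$. We write $F^*=\inf F$. The symbols $\bigO,\Omega,\Theta$ hide absolute constants only, while $\widetilde\bigO$ also hides logarithms. We drop the index $i$ when discussing one example.

\section{Inference Oracles}\label{sec:oracles}

Let $\av_y$ be row $y$ of $\Am$, and let $\psi(y;\wv)=\inp{\av_y}{\wv}+b_y$ be the augmented score of $y$. Fix $K\le|\mcY|$ and a total order on $\mcY$ that is used to break ties.

\begin{definition}
On input $(i,\wv)$, the \emph{top-$K$ inference oracle} returns the set $S\pow{i}(\wv)$ of the $K$ outputs with the largest scores $\psi\pow{i}(y;\wv)$, together with their pairs $(\av_y\pow{i},b_y\pow{i})$.
\end{definition}

This is the information produced by the top-$K$ max-product, best max-marginal first, and branch and bound procedures in \citet[Sec.~4]{pillutla}. Those authors compress it into one value and one vector. We call the compressed version the \emph{surrogate oracle} and recall it in Sec.~\ref{sec:surrogate}.

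For a set $S$ of $K$ outputs, let $\bar\av_S=\frac1K\sum_{y\in S}\av_y$. The constants $0<R_K\le R\le\Rt$ are known bounds such that, for every example,
\begin{equation}\label{eq:params}
\max_y\norm{\av_y}\le R,\qquad
\max_{|S|=|S'|=K}\norm{\bar\av_S-\bar\av_{S'}}\le2R_K,\qquad
\norm{\Am}\le\Rt .
\end{equation}
Since $\bar\av_S-\bar\av_{S'}=\Am^\top(\bm 1_S-\bm 1_{S'})/K$, the choice $R_K=\min\{R,\Rt/\sqrt K\}$ is always valid.

\begin{example}[Output Codes]
Let $\av\pow{i}_y=\xv\pow{i}\otimes(\cv_y-\cv_{y\pow{i}})$, with unit inputs $\xv\pow{i}$ and unit codewords $\cv_y\in\reals^\ell$. Suppose that $K\ge2$ and that distinct codewords have inner product at most $1/K$. This includes multi-class classification. An average of $K$ codewords has squared norm at most $2/K$, so we may take $R=2$ and $R_K^2=2/K$. Random codes allow $|\mcY|=\exp(\Omega(\ell/K^2))$. The spectral norm is then exponentially large, because $\Rt^2\ge\norm{\Am}_F^2/\ell\ge(|\mcY|-1)/\ell$.
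\end{example}

\section{Smoothing with Top-$K$ Inference}\label{sec:smoothing}

We allow the smoothed loss to retain a small amount of non-smoothness.

\begin{definition}\label{def:smoothing}
Let $\Gamma\ge R^2$ and $\sigma\ge0$. A \emph{$(\Gamma,\sigma)$-smoothing} of $f$ provides, for each $\mu>0$, a convex function $f_\mu$ with $f-\mu\le f_\mu\le f$ and subgradients $G(\wv)\in\partial f_\mu(\wv)$ of norm at most $R$, such that
\begin{equation}\label{eq:coco}
\norm{G(\wv)-G(\wv')}^2\le\frac\Gamma\mu B(\wv',\wv)+\sigma^2\qquad\text{for all }\wv,\wv',
\end{equation}
where $B(\wv',\wv)=f_\mu(\wv')-f_\mu(\wv)-\inp{G(\wv)}{\wv'-\wv}$.
\end{definition}

By co-coercivity, the exact smoothings of \citet{pillutla} satisfy this definition with $\sigma=0$, after a shift and a rescaling of $\mu$. In their notation, $\Gamma=\max\{R^2,2A_\omega D_\omega\}$.

\subsection{The Top-$K$ Surrogate}\label{sec:surrogate}

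Up to an additive constant and a factor of two in $\mu$, the surrogate of \citet[Sec.~2.3.2]{pillutla} is
\begin{equation}\label{eq:surrogate}
f_\mu(\wv)=\max_{\uv}\big\{\inp{\uv}{\Am\wv+\bv}-\mu\norm{\uv}^2\big\},\qquad G(\wv)=\Am^\top\uv(\wv),
\end{equation}
where $\uv$ ranges over the probability vectors supported on $S(\wv)$ and $\uv(\wv)$ is the maximizer. The surrogate oracle returns this pair for a requested $\mu$.

\begin{proposition}\label{prop:surrogate}
The surrogate \eqref{eq:surrogate} is a $(\Gamma,\sigma)$-smoothing with $\Gamma=\Rt^2$ and $\sigma^2=2\Rt^2/K$.
\end{proposition}
\begin{proof}
By rearrangement, the maximum is unchanged if $\uv$ ranges over all probability vectors with at most $K$ non-zeros. So $f_\mu$ is a maximum of affine functions, and $G(\wv)$ is a subgradient of norm at most $R$. Clearly $f_\mu\le f$, and a point mass on the best output gives $f_\mu\ge f-\mu$.

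Let $\uv=\uv(\wv)$, $\uv'=\uv(\wv')$, $\zv'=\Am\wv'+\bv$ and $\rv=\zv'-2\mu\uv'$. Then
\[
B(\wv',\wv)=\inp{\uv'-\uv}{\zv'}+\mu\norm{\uv}^2-\mu\norm{\uv'}^2
=\mu\norm{\uv-\uv'}^2+\inp{\uv'-\uv}{\rv}.
\]
Optimality of $\uv'$ gives $r_y\le\inp{\uv'}{\rv}$ for $y\in S(\wv')$. Some $y_0\in S(\wv')$ has $u'_{y_0}\le1/K$. Hence, for $y\notin S(\wv')$,
\[
r_y=z'_y\le z'_{y_0}=r_{y_0}+2\mu u'_{y_0}\le\inp{\uv'}{\rv}+2\mu/K .
\]
It follows that $\inp{\uv'-\uv}{\rv}\ge-2\mu/K$, and so $\norm{\uv-\uv'}^2\le B(\wv',\wv)/\mu+2/K$. Multiplying by $\Rt^2$ gives \eqref{eq:coco}.
\end{proof}

\subsection{Floor Smoothing}\label{sec:floor}

Our smoothing adds a fictitious output, the \emph{floor}, whose score is the mean of the $K$ best scores:
\[
g_S(\wv)=\frac1K\sum_{y\in S}\psi(y;\wv),\qquad g(\wv)=\max_{|S|=K}g_S(\wv)=g_{S(\wv)}(\wv).
\]
The floor is convex and at most $f$. It dominates every score that the oracle does not return, and its subgradients $\bar\av_{S(\wv)}$ vary by at most $2R_K$. We smooth the maximum of the scores and the floor in the manner of a Moreau envelope, and leave the floor itself unsmoothed.

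For $\uv\in\reals^{\mcY}$, let $s(\uv)=\sum_yu_y$ and $q(\uv)=s(\uv)^2+\norm{\Am^\top\uv}^2/R^2$. Let $U=\{\uv\ge0:s(\uv)\le1\}$, and let $U_S$ consist of the vectors in $U$ supported on $S$. Define
\[
\Psi(\uv,\wv,\theta)=\sum_yu_y\psi(y;\wv)+(1-s(\uv))\,\theta-\frac\mu2s(\uv)-\frac\mu4q(\uv).
\]

\begin{definition}
The \emph{floor smoothing} is
\[
f_\mu(\wv)=\max_{\uv\in U}\Psi(\uv,\wv,g(\wv)),\qquad G(\wv)=\Am^\top\uv+(1-s(\uv))\,\bar\av_{S(\wv)},
\]
where $\uv$ is a maximizer. The \emph{local model} of a set $S$ of $K$ outputs is
\[
G_S(\wv)=\Am^\top\uv^S+(1-s(\uv^S))\,\bar\av_S,
\]
where $\uv^S$ maximizes $\Psi(\cdot,\wv,g_S(\wv))$ over $U_S$.
\end{definition}

Once the oracle has returned $S$, the model $G_S$ can be evaluated anywhere without further calls. We use two elementary facts. First, if $\uv$ maximizes the concave quadratic $\Psi(\cdot,\wv,\theta)$ over a convex set containing $\uv'$, then
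\begin{equation}\label{eq:growth}
\Psi(\uv,\wv,\theta)-\Psi(\uv',\wv,\theta)\ge\tfrac\mu4\,q(\uv-\uv').
\end{equation}
In particular, $G$ and $G_S$ do not depend on the choice of maximizer. Second, for $\uv,\uv'\in U$ and sets $S,S'$ of size $K$,
\begin{equation}\label{eq:diff}
\big\lVert\Am^\top\uv+(1-s(\uv))\bar\av_S-\Am^\top\uv'-(1-s(\uv'))\bar\av_{S'}\big\rVert\le R\sqrt{2q(\uv-\uv')}+2R_K .
\end{equation}
Indeed, the vector on the left equals $\Am^\top(\uv-\uv')-s(\uv-\uv')\bar\av_{S'}+(1-s(\uv))(\bar\av_S-\bar\av_{S'})$.

\begin{proposition}\label{prop:floor}
Let $\Gamma=16R^2$ and $\sigma^2=12R_K^2$.
\begin{enumerate}
\item[(i)] The floor smoothing is a $(\Gamma,\sigma)$-smoothing.
\item[(ii)] If $\norm{\wv-\cv}\le\mu/(4R)$, the maximum defining $f_\mu(\wv)$ is attained in $U_{S(\cv)}$. In particular, $f_\mu(\wv)$ and $G(\wv)$ are obtained from one top-$K$ call and a quadratic program in $K$ variables.
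\item[(iii)] If $\norm{\wv-\cv}\le\mu/(4R)$, then $\norm{G(\wv)-G_{S(\cv)}(\wv)}\le\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $\uv\in U$, the function $\wv\mapsto\Psi(\uv,\wv,g(\wv))$ is convex and at most $f$. Hence $f_\mu$ is convex, $f_\mu\le f$, and $G(\wv)\in\partial f_\mu(\wv)$. The vector $G(\wv)$ is a convex combination of rows of $\Am$, so its norm is at most $R$. A point mass on the best output has $s=1$ and $q\le2$, which gives $f_\mu\ge f-\mu$.

Let $\uv,\uv'$ be maximizers at $\wv,\wv'$. By \eqref{eq:growth} and the convexity of $g$,
\[
f_\mu(\wv')-\tfrac\mu4q(\uv-\uv')\ge\Psi(\uv,\wv',g(\wv'))\ge f_\mu(\wv)+\inp{G(\wv)}{\wv'-\wv}.
\]
Thus $q(\uv-\uv')\le4B(\wv',\wv)/\mu$. By \eqref{eq:diff}, $\norm{G(\wv)-G(\wv')}^2\le4R^2q(\uv-\uv')+8R_K^2$, and \eqref{eq:coco} follows.

(ii) Let $S=S(\cv)$ and $y\notin S$. Since $\psi(y;\cv)\le g_S(\cv)$,
\[
\psi(y;\wv)-g(\wv)\le\psi(y;\wv)-g_S(\wv)\le2R\norm{\wv-\cv}\le\mu/2 .
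\]
On $U$ we have $\norm{\Am^\top\uv}\le Rs(\uv)$. Therefore, everywhere on $U$,
\[
\frac{\partial\Psi}{\partial u_y}(\uv,\wv,g(\wv))=\psi(y;\wv)-g(\wv)-\frac\mu2-\frac\mu2\Big(s(\uv)+\frac{\inp{\av_y}{\Am^\top\uv}}{R^2}\Big)\le0 .
\]
Setting the coordinates outside $S$ to zero thus turns any maximizer into a maximizer in $U_S$.

(iii) Let $\uv\in U_S$ be such a maximizer, and let $e=g(\wv)-g_S(\wv)\ge0$. Since $g_{S(\wv)}(\cv)\le g_S(\cv)$,
\[
e\le\inp{\bar\av_{S(\wv)}-\bar\av_S}{\wv-\cv}\le\mu R_K/(2R).
\]
Apply \eqref{eq:growth} on $U_S$ with $\theta=g(\wv)$ and with $\theta=g_S(\wv)$, and add the results:
\[
\tfrac\mu2q(\uv-\uv^S)\le e\,s(\uv^S-\uv)\le e\sqrt{q(\uv-\uv^S)} .
\]
So $\sqrt{q(\uv-\uv^S)}\le R_K/R$, and \eqref{eq:diff} gives $\norm{G(\wv)-G_S(\wv)}\le(\sqrt2+2)R_K\le\sigma$.
\end{proof}

\section{The Algorithm}\label{sec:algo}

\subsection{Acceleration with Early Exits}

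The algorithm runs in stages, each of which halves a bound on the expected error. A stage with target $\eps$ is shown in Algo.~\ref{algo:stage}. Given a $(\Gamma,\sigma)$-smoothing of every $f\pow{i}$ and an integer $T\ge24$, it uses
\begin{equation}\label{eq:stageparams}
\mu=\frac\eps4,\qquad\alpha=\frac{12}T,\qquad
M=\Big\lceil\frac{9216\,\Gamma}{\lambda\eps T^2}+\frac{960\,\sigma^2}{\lambda\eps T}\Big\rceil,\qquad
\gamma=\frac{24}{\lambda MT}.
\end{equation}
It makes $MT$ steps, grouped in epochs. The value of $T$, the exit radius $\rho$, a sampling probability $\pi$ and the estimator $\widehat G$ depend on the mode. At each step, $i$ is drawn afresh and uniformly from $[n]$.

\paragraph{Mode A (Any Smoothing)}
Set $T=24+\lceil\sqrt{\Gamma/(n\lambda\eps)}\,\rceil$, $\rho=\infty$ and $\pi=1$. An epoch starts by calling the oracle for all examples at $\xv$, and it uses
\[
\widehat G(\wv)=\lambda\wv+\frac1n\sum_{j=1}^nG\pow{j}(\xv)+G\pow{i}(\wv)-G\pow{i}(\xv).
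\]

\paragraph{Mode B (Floor Smoothing)}
Set $T=24+\lceil\kappa^{1/3}\rceil$, $\rho=\mu/(4R\alpha)$ and $\pi=960\sigma^2/(\lambda\eps MT)\in(0,1]$. An epoch starts by calling the oracle for all examples at $\cv=(1-\alpha)\xv+\alpha\vv$. With $S_j=S\pow{j}(\cv)$ and a fresh Bernoulli$(\pi)$ variable $\zeta$, it uses
\[
\widehat G(\wv)=\lambda\wv+\frac1n\sum_{j=1}^nG\pow{j}_{S_j}(\wv)+\frac\zeta\pi\Big(G\pow{i}(\wv)-G\pow{i}_{S_i}(\wv)\Big).
\]
A step calls the oracle only if $\zeta=1$.

\begin{algorithm}[t]
\caption{One stage}\label{algo:stage}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Initial point $\xv_0$, target $\eps$, a smoothing, and a mode.
\STATE \textbf{Initialize:} $\xv=\vv=\xv_0$ and $\bar\xv=\bm0$.
\WHILE{fewer than $MT$ steps have been made}
\STATE Start an epoch: prepare $\widehat G$ with $n$ oracle calls, and set $\zv\leftarrow\vv$, $\tau\leftarrow0$.
\REPEAT
\STATE Make a step: $\zv\leftarrow\zv-\gamma\,\widehat G\big((1-\alpha)\xv+\alpha\zv\big)$.
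\STATE Set $\tau\leftarrow\tau+1$ and $\wv_\tau\leftarrow(1-\alpha)\xv+\alpha\zv$.
\UNTIL{$\tau=M$, or $\norm{\zv-\vv}>\rho$, or $MT$ steps have been made}
\STATE Set $\bar\xv\leftarrow\bar\xv+\frac{\tau}{MT}\xv$.
\STATE Set $\xv\leftarrow(1-\frac\tau M)\xv+\frac1M\sum_{l=1}^\tau\wv_l$ and $\vv\leftarrow\frac12(\vv+\zv)$.
\ENDWHILE
\RETURN $\bar\xv$.
\end{algorithmic}
\end{algorithm}

\paragraph{Warm Start and Schedule}
Let $\eps_j=2^{-j}\cdot16R^2/(\lambda n)$ and $F_\mu=\frac1n\sum_if\pow{i}_\mu+\frac\lambda2\norm{\cdot}^2$. We first make $n$ steps of the projected stochastic subgradient method of \citet{lsb} on $F_{\eps_0/2}$, over the ball of radius $R/\lambda$ about the origin. We then run stages with targets $\eps_1,\eps_2,\dots$, each starting from the previous output. The final accuracy enters only in the decision to stop.

\subsection{Complexity Results}

We call a random point $\widehat\wv$ an \emph{$\eps$-solution} if $\E F(\widehat\wv)-F^*\le\eps$, and we denote by $N$ the number of oracle calls made to produce it.

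\begin{theorem}\label{thm:upper}
Consider Problem~\eqref{eq:prob} with $\lambda>0$ and any $K$. Use the floor smoothing, with Mode B in the stages where $R^2/(\lambda\eps_j)>n^3$ and Mode A in the others. For every $\eps\le R^2/\lambda$, the algorithm produces an $\eps$-solution with
\[
\E[N]=\bigO\Big(\min\{\kappa,\ \sqrt{n\kappa},\ n\kappa^{1/3}\}+\kappa_K\Big)
\]
calls to the top-$K$ inference oracle. If instead Mode A is used throughout, with any $(\Gamma,\sigma)$-smoothing, then $\bigO\big(\sqrt{n\Gamma/(\lambda\eps)}+\sigma^2/(\lambda\eps)\big)$ evaluations of the $G\pow{i}$ suffice.
\end{theorem}

We record two consequences ahead of the proof. The first follows from Prop.~\ref{prop:surrogate}, and it uses exactly the oracle of \citet{pillutla}.

\begin{corollary}\label{cor:surrogate}
For every $K$ and $\eps\le R^2/\lambda$, an $\eps$-solution can be found with $\bigO(\sqrt{n\kt}+\kt/K)$ calls to the surrogate oracle. In particular, any $K\ge\sqrt{\kt/n}$ yields the accelerated rate, whether or not the surrogate is exact.
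\end{corollary}

The second follows by adding the regularizer with $\lambda=\eps/D^2$ and solving to accuracy $\eps/2$.

\begin{corollary}
Suppose that $\lambda=0$, that $F$ has a minimizer of norm at most a known $D$, and that $\eps\le RD$ is given. Then an $\eps$-solution can be found with
\[
\E[N]=\bigO\Big(\min\Big\{\frac{R^2D^2}{\eps^2},\ \frac{\sqrt n\,RD}{\eps},\ n\Big(\frac{RD}{\eps}\Big)^{2/3}\Big\}+\frac{R_K^2D^2}{\eps^2}\Big).
\]
\end{corollary}

\subsection{Convergence Analysis}

Fix a stage with target $\eps\le8\Gamma/\lambda$, and let $L=\Gamma/\mu$. In both modes $\pi MT\ge960\sigma^2/(\lambda\eps)$, so \eqref{eq:stageparams} gives
\begin{equation}\label{eq:conditions}
\lambda\le2L,\qquad\alpha\le\tfrac12,\qquad8L\alpha\gamma\le1,\qquad10\gamma\sigma^2/\pi\le\eps/4 .
\end{equation}
Let $\wv^*$ minimize $F_\mu$, and let $\Delta(\wv)=F_\mu(\wv)-F_\mu(\wv^*)$. Define
\[
\bar G(\wv)=\lambda\wv+\frac1n\sum_iG\pow{i}(\wv),\qquad
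\bar B(\wv',\wv)=F_\mu(\wv')-F_\mu(\wv)-\inp{\bar G(\wv)}{\wv'-\wv}.
\]

\begin{lemma}\label{lem:basic}
For all $\wv,\wv'$ we have $\bar B(\wv',\wv)\le2L\norm{\wv'-\wv}^2+2\sigma\norm{\wv'-\wv}$. Moreover, consider a step made at $\wv=(1-\alpha)\xv+\alpha\zv$, and let $\xiv=\widehat G(\wv)-\bar G(\wv)$. Conditionally on the past,
\[
\E\xiv=\bm0\qquad\text{and}\qquad\E\norm{\xiv}^2\le L\bar B(\xv,\wv)+\sigma^2/\pi .
\]
\end{lemma}
\begin{proof}
For one example, write $B=B(\wv',\wv)$ and $r=\norm{\wv'-\wv}$. Convexity and \eqref{eq:coco} give
\[
B\le\inp{G(\wv')-G(\wv)}{\wv'-\wv}\le(\sqrt{LB}+\sigma)r\le\tfrac12B+\tfrac12Lr^2+\sigma r .
\]
So $B\le Lr^2+2\sigma r$. Averaging and adding $\lambda r^2/2\le Lr^2$ proves the first claim.

Both estimators are unbiased. In Mode A, \eqref{eq:coco} gives
\[
\E\norm{\xiv}^2\le\frac1n\sum_i\norm{G\pow{i}(\wv)-G\pow{i}(\xv)}^2\le L\bar B(\xv,\wv)+\sigma^2 .
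\]
In Mode B, the epoch has not yet ended, so $\norm{\wv-\cv}=\alpha\norm{\zv-\vv}\le\mu/(4R)$. Prop.~\ref{prop:floor}(iii) then gives $\E\norm{\xiv}^2\le\sigma^2/\pi$.
\end{proof}

We next analyze one step.

\begin{lemma}\label{lem:step}
Suppose that a step moves $\zv$ to $\zv^+$, and let $\wv^+=(1-\alpha)\xv+\alpha\zv^+$. Then the quantity
\[
Z=\Delta(\wv^+)-(1-\alpha)\Delta(\xv)+\frac\alpha{2\gamma}\big(\norm{\zv^+-\wv^*}^2-\norm{\zv-\wv^*}^2\big)
\]
has conditional expectation at most $\alpha\eps/4$.
\end{lemma}
\begin{proof}
Let $\wv=(1-\alpha)\xv+\alpha\zv$ and $\dv=\zv^+-\zv=-\gamma\widehat G(\wv)$. Lemma~\ref{lem:basic} and $2L\alpha\le1/(4\gamma)$ give
\[
\Delta(\wv^+)\le\Delta(\wv)+\alpha\inp{\bar G(\wv)}{\wv^*-\zv}+\alpha\inp{\bar G(\wv)}{\zv^+-\wv^*}+\frac{\alpha}{4\gamma}\norm{\dv}^2+2\alpha\sigma\norm{\dv}.
\]
Since $\alpha(\wv^*-\zv)=(1-\alpha)(\xv-\wv)+\alpha(\wv^*-\wv)$, convexity yields
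\[
\Delta(\wv)+\alpha\inp{\bar G(\wv)}{\wv^*-\zv}\le(1-\alpha)\big(\Delta(\xv)-\bar B(\xv,\wv)\big).
\]
Since $\bar G(\wv)=-\dv/\gamma-\xiv$, we also have
\[
\inp{\bar G(\wv)}{\zv^+-\wv^*}=\frac{\norm{\zv-\wv^*}^2-\norm{\zv^+-\wv^*}^2-\norm{\dv}^2}{2\gamma}-\inp{\xiv}{\zv-\wv^*}-\inp{\xiv}{\dv}.
\]
Combine the three displays, and use $(2\sigma+\norm{\xiv})\norm{\dv}-\norm{\dv}^2/(4\gamma)\le\gamma(8\sigma^2+2\norm{\xiv}^2)$. This gives
\[
Z\le-(1-\alpha)\bar B(\xv,\wv)-\alpha\inp{\xiv}{\zv-\wv^*}+\alpha\gamma(8\sigma^2+2\norm{\xiv}^2).
\]
By Lemma~\ref{lem:basic} and \eqref{eq:conditions},
$\E Z\le-(1-\alpha-2L\alpha\gamma)\bar B(\xv,\wv)+10\alpha\gamma\sigma^2/\pi\le\alpha\eps/4$.
\end{proof}

The next result is the core of the analysis. Because $\vv$ moves only halfway to $\zv$, each early exit uses up a fixed amount of a potential, and this bounds the number of passes over the data.

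\begin{proposition}\label{prop:stage}
Let $\eps\le8\Gamma/\lambda$. If $\xv_0$ is a $2\eps$-solution, then Algo.~\ref{algo:stage} returns an $\eps$-solution. It makes $\bigO(n+\sqrt{n\Gamma/(\lambda\eps)}+\sigma^2/(\lambda\eps))$ calls in Mode A, and $\bigO(n+n\kappa^{1/3}+\kappa_K)$ calls in expectation in Mode B.
\end{proposition}
\begin{proof}
Define the potential
\[
V(\xv,\vv)=\frac{\Delta(\xv)}\alpha+\frac{\norm{\vv-\wv^*}^2}{\gamma M}\ge0 .
\]
Consider an epoch of length $\tau$ that ends at $\zv$ and updates $(\xv,\vv)$ to $(\xv^+,\vv^+)$. Convexity and the parallelogram identity give
\begin{align*}
\frac1M\sum_{l=1}^\tau\Delta(\wv_l)&\ge\Delta(\xv^+)-\Big(1-\frac\tau M\Big)\Delta(\xv),\\
\norm{\zv-\wv^*}^2-\norm{\vv-\wv^*}^2&=2\big(\norm{\vv^+-\wv^*}^2-\norm{\vv-\wv^*}^2\big)+\tfrac12\norm{\zv-\vv}^2 .
\end{align*}
Summing $Z$ over the steps of the epoch, we obtain on every sample path
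\[
\frac1{\alpha M}\sum Z\ge V(\xv^+,\vv^+)-V(\xv,\vv)+\frac\tau M\Delta(\xv)+\frac{\norm{\zv-\vv}^2}{4\gamma M}.
\]
Let $X$ be the number of epochs that end with $\norm{\zv-\vv}>\rho$. In Mode A we have $X=0$ and read $\rho^2X$ as zero. Sum over the epochs. By convexity, the terms $\frac\tau M\Delta(\xv)$ add up to at least $T\Delta(\bar\xv)$. The total number of steps is the constant $MT$, so Lemma~\ref{lem:step} gives
\[
T\,\E\Delta(\bar\xv)+\frac{\lambda T}{96}\,\E[\rho^2X]\le\E V(\xv_0,\xv_0)+\frac{T\eps}4 .
\]
By strong convexity, $V(\xv_0,\xv_0)=\frac T{12}\Delta(\xv_0)+\frac{\lambda T}{24}\norm{\xv_0-\wv^*}^2\le\frac T6\Delta(\xv_0)$. Since $F-\mu\le F_\mu\le F$, we have $\E\Delta(\xv_0)\le2\eps+\mu\le3\eps$. Therefore
\begin{equation}\label{eq:key}
\E\Delta(\bar\xv)+\frac{\lambda}{96}\,\E[\rho^2X]\le\frac{3\eps}4 .
\end{equation}
In particular, $\E F(\bar\xv)-F^*\le\E\Delta(\bar\xv)+\mu\le\eps$.

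Mode A has $T$ epochs and makes at most $nT+2MT$ calls, which is the stated bound by \eqref{eq:stageparams}. Mode B has at most $T+1+X$ epochs. There $\rho=\eps T/(192R)$, so \eqref{eq:key} and $T^3\ge\kappa$ give
\[
\E X\le\frac{72\eps}{\lambda\rho^2}=72\cdot192^2\,\frac{\kappa}{T^2}=\bigO(T).
\]
The expected number of calls is thus at most $n(T+1+\E X)+\pi MT=\bigO(nT+\kappa_K)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
We use the following result of \citet{lsb}. For a $\lambda$-strongly convex function with stochastic subgradients of second moment at most $C^2$, the weighted average of $t$ projected steps has expected error at most $2C^2/(\lambda(t+1))$.

The ball of radius $R/\lambda$ contains the minimizer of $F_{\eps_0/2}$, and on this ball we may take $C=2R$. After $t\le n$ steps of the warm start, the expected error in $F$ is therefore at most $8R^2/(\lambda t)+\eps_0/2\le16R^2/(\lambda t)$. If $\eps\ge\eps_0$, then $\lceil16\kappa\rceil\le n$ steps suffice. In this case $\kappa=Q(n,\kappa)\le\sqrt{n\Gamma/(\lambda\eps)}$, so both claims hold.

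Now let $\eps<\eps_0$, so that $\kappa>n/16$. The warm start gives an $\eps_0$-solution, and $\eps_j\le8\Gamma/\lambda$ for $j\ge1$. By Prop.~\ref{prop:stage} and induction, stage $j$ returns an $\eps_j$-solution. We stop at the first $j$ with $\eps_j\le\eps$; it satisfies $\eps_j>\eps/2$. Let $t_j=R^2/(\lambda\eps_j)\ge n/8$. With the stated choice of modes, the expected cost of stage $j$ is
\[
\bigO\Big(\min\big\{\sqrt{nt_j},\ nt_j^{1/3}\big\}+\frac{R_K^2}{\lambda\eps_j}\Big).
\]
This expression is $\Omega(n)$, and it grows by a factor of at least $2^{1/3}$ from one stage to the next. The total cost is therefore $\bigO(\min\{\sqrt{n\kappa},n\kappa^{1/3}\}+\kappa_K)$. Since $\sqrt{n\kappa}\le4\kappa$, the first claim follows. The second follows by summing the Mode A costs in the same way.
\end{proof}

\begin{remark}[Running Time]\label{rem:cost}
With the surrogate, a step takes $\bigO(Kd+K\log K)$ operations besides inference. The floor smoothing adds a quadratic program in $K$ variables, which we assume is solved exactly. Mode B stores $nK$ feature vectors and solves about $n$ such programs per step, so it trades arithmetic for inference calls. Fewer calls translate into less time when inference dominates and its cost grows slowly with $K$, as in exhaustive search over candidates. We claim no gain in time when a top-$K$ call costs as much as $K$ max calls.
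\end{remark}

\section{Lower Bounds}\label{sec:lower}

An algorithm may be randomized and adaptive, and it may query arbitrary points. It knows $d$, $\mcY$, the tie-breaking order and all parameters. We say that it \emph{solves a class with $N$ calls} if, on every instance of the class, it returns an $\eps$-solution after at most $N$ top-$K$ calls in expectation. The classes below do not restrict $d$ or $|\mcY|$.

\begin{theorem}\label{thm:lower}
Let $n,K\ge1$, $\kappa\ge10^5$ and $R/\sqrt K\le R_K\le R$. Solving the class of instances that satisfy \eqref{eq:params} with $\Rt=\sqrt KR_K$ requires $\Omega(Q(n,\kappa)+\kappa_K)$ calls.
\end{theorem}

Taking $R_K=\min\{R,\Rt/\sqrt K\}$ in Thms.~\ref{thm:upper} and~\ref{thm:lower} gives the complexity in the parameters of \citet{pillutla}.

\begin{corollary}
For all $n,K\ge1$ and $\Rt\ge R$ with $\kappa\ge10^5$, the number of calls needed to solve the class with row norms at most $R$ and spectral norms at most $\Rt$ is
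\[
\Theta\Big(\min\{\kappa,\ \sqrt{n\kappa},\ n\kappa^{1/3}\}+\min\{\kappa,\ \kt/K\}\Big).
\]
\end{corollary}

The lower bound also applies to the surrogate oracle, which is weaker. Taking $R=\Rt$ shows that the threshold $\sqrt{\kt/n}$ in Cor.~\ref{cor:surrogate} has the right order. We prove the two terms of Thm.~\ref{thm:lower} separately.

\subsection{Repeated Outputs}

\begin{proposition}\label{prop:copies}
Let $d=\lfloor r^2/(9\lambda\eps)\rfloor\ge1$. The class with row norms at most $r$ and spectral norms at most $\sqrt K\,r$ cannot be solved with $d/4$ calls.
\end{proposition}
\begin{proof}
Let $\mcY=[d]\times[K]$, ordered lexicographically, and draw independent uniform signs $\chi_1,\dots,\chi_d$. Give every example the scores $\psi((j,k);\wv)=r\chi_jw_j$. These instances belong to the class. The point $w_j=-r\chi_j/(\lambda d)$ shows that $F^*\le-r^2/(2\lambda d)$.

The oracle returns the $K$ copies of the first $j$ that maximizes $\chi_jw_j$. It can be simulated as follows. List the pairs $(j,s)\in[d]\times\{\pm1\}$ by decreasing $sw_j$, breaking ties by increasing $j$. Scan the list until a pair with $\chi_j=s$ is found, inspecting each sign the first time it is needed.

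Each new inspection ends the scan with conditional probability $1/2$, and this happens at most once per call. So the total number $I\le d$ of inspected signs satisfies $\E I\le2\E N\le d/2$. With probability at least $1/2$, some sign $\chi_j$ is never inspected. Given the history, this sign is uniform, so $\chi_j\widehat w_j\ge0$ with probability at least $1/2$. In that event $F(\widehat\wv)\ge0$. The expected error is thus at least $r^2/(8\lambda d)>\eps$.
\end{proof}

\subsection{Hidden Chains}

\begin{proposition}\label{prop:chains}
Let $\kappa\ge10^5$. For every $K$, solving the class with spectral norms at most $R$ requires $\Omega(Q(n,\kappa))$ calls.
\end{proposition}
\begin{proof}
Let $\bar\kappa=\kappa/10^5$, and set
\[
m=\min\{n,\lfloor\bar\kappa\rfloor\},\quad
T=\big\lfloor\min\{\sqrt{\bar\kappa/m},\ \bar\kappa^{1/3}\}\big\rfloor,\quad
P=\Big\lceil\frac mT\Big\rceil,\quad\Lambda=PT,\quad C=\Big\lceil\frac{2\Lambda}m\Big\rceil .
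\]
Then $T\ge1$ and $m\le\Lambda\le m+T$. Consequently,
\begin{equation}\label{eq:sizes}
2\Lambda\le mC\le3\Lambda,\qquad\Lambda T^2\le2\bar\kappa,\qquad mT\ge\tfrac12Q(n,\bar\kappa).
\end{equation}
For the last inequality, use the definition of $T$ if $m=n$, and $m\ge\bar\kappa/2$ otherwise. Let $N_0=mT/32$. We show that the class cannot be solved with $N_0/8$ calls.

\paragraph{The instance.}
Let $\beta=R/3$ and $h=\beta/(24\lambda\Lambda T)$, and take $d\ge\Lambda+8(N_0+1)\Lambda(K+8\Lambda)$. Split the examples into $m$ groups of size at least $n/(2m)$. The examples in a group are identical, and each group has $C$ slots.

There are $P$ chains with $T$ \emph{links} $(p,t)$ each. Assign the links to distinct slots uniformly at random. Independently, assign them distinct \emph{hidden coordinates} $c(p,t)\in[d]$ uniformly at random, and let $H$ be the set of these coordinates. The outputs are the \emph{walls} $(j,\pm)$ for $j\in[d]$, and the links. Ties favor walls over links, and then smaller $j$. In each group, the scores are
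\begin{align*}
\psi((j,\pm);\wv)&=\pm2\beta w_j&&\text{for }j\notin H,\\
\psi((p,t);\wv)&=\beta\,(w_{c(p,t-1)}-w_{c(p,t)})&&\text{for the links of the group,}
\end{align*}
where $w_{c(p,0)}$ stands for the constant $h$. All other outputs have the constant score $-1$.

A hidden coordinate occurs in at most two links, so
\[
\norm{\Am\wv}^2\le8\beta^2\sum_{j\notin H}w_j^2+4\beta^2\sum_{j\in H}w_j^2\le R^2\norm{\wv}^2 .
\]
The walls make every loss non-negative, and all losses vanish at $h\bm1_H$. By \eqref{eq:sizes},
\begin{equation}\label{eq:Fcirc}
F^*\le F^\circ:=\frac{\lambda\Lambda h^2}2=\frac{R^2}{10368\,\lambda\Lambda T^2},\qquad F^\circ\ge\frac{10^5}{20736}\,\eps>4\eps .
\end{equation}

\paragraph{An ideal game.}
We run the algorithm, with the same coins, against a second oracle. Initially no link is \emph{exposed}. On a call $(i,\wv)$, consider the first unexposed link of each chain. If it belongs to the group of $i$, expose it together with its coordinate $c(p,t)$. A call thus exposes at most one link per chain. Then answer as if all unexposed links had score $-1$ and $H$ contained only the exposed coordinates. If the algorithm requests more than $N_0$ calls, or if its behavior is undefined, stop and output $\bm0$.

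Let $J(\wv)$ be the set of the first $K+8\Lambda$ coordinates in order of decreasing $|w_j|$, with ties favoring smaller $j$. Call a query point, or the final output, \emph{bad} if its set $J$ contains a hidden coordinate that is unexposed when the point is chosen. Given the coins, the slots and the exposed coordinates, the point is determined, and each unexposed coordinate is uniform over at least $d-\Lambda$ values. By a union bound and the choice of $d$, a bad point occurs with probability at most $1/8$.

We claim that the two oracles agree on a query $\wv$ that is not bad. Let $W$ consist of $K$ coordinates of $J(\wv)\setminus H$. In both games, each $j\in W$ gives a wall of score $2\beta|w_j|\ge0$. These $K$ walls outrank every output of score $-1$. Only two kinds of outputs have different scores in the two games.
\begin{itemize}
\item Walls at unexposed hidden coordinates. These coordinates lie outside $J(\wv)$, so such walls rank below the $K$ walls from $W$, ties included.
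\item Links of the queried group that remain unexposed after the call. Such a link was not the first unexposed link of its chain before the call. Both of its coordinates were therefore unexposed and lie outside $J(\wv)$. Its score is at most $2\beta|w_j|$ for every $j\in W$, so it too ranks below these walls.
\end{itemize}
Neither kind is returned in either game, which proves the claim.

\paragraph{Few chains are completed.}
Let $\tau_{p,t}$ be the index of the call that exposes link $(p,t)$ in the ideal game, with $\tau_{p,0}=0$. Call the link \emph{fast} if it is exposed and $\tau_{p,t}-\tau_{p,t-1}\le m/16$.

Fix all randomness except the slot of this link. By \eqref{eq:sizes}, the slot is uniform over at least $mC/2$ choices, so it lies in any given group with probability at most $2/m$. Up to and including the call that exposes the link, the queries are those of the game in which the link belongs to no group. That game is determined by the fixed randomness. The link can be fast only if its group is queried in the $\lfloor m/16\rfloor$ calls following $\tau_{p,t-1}$ in that game. Hence it is fast with probability at most $1/8$.

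A chain that is completely exposed within $mT/32$ calls has at least $T/2$ fast links. By Markov's inequality, this has probability at most $1/4$. By Markov's inequality again, more than $P/2$ chains are completed with probability at most $1/2$.

\paragraph{The error.}
Suppose that the algorithm solves the class with $N_0/8$ calls. Then its real run exceeds $N_0$ calls with probability at most $1/8$. So, with probability at least $1-\frac18-\frac18-\frac12=\frac14$, the two games coincide, the output $\widehat\wv$ is not bad, and at least $P/2$ chains are incomplete. We show that $F(\widehat\wv)\ge2F^\circ$ on this event.

If $\norm{\widehat\wv}^2\ge2\Lambda h^2$, the regularizer alone gives this bound. Otherwise, fewer than $8\Lambda$ coordinates exceed $h/2$ in absolute value, and they all lie in $J(\widehat\wv)$. Each incomplete chain then has $\widehat w_{c(p,T)}\le h/2$, so the scores of its links sum to $\beta(h-\widehat w_{c(p,T)})\ge\beta h/2$. The loss of an example is at least $1/C$ times the sum of the positive parts of its link scores. Therefore
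\[
F(\widehat\wv)\ge\frac1{2mC}\cdot\frac P2\cdot\frac{\beta h}2\ge\frac{\beta h}{24T}=2F^\circ .
\]
By \eqref{eq:Fcirc}, the expected error is at least $F^\circ/4>\eps$, a contradiction. Finally, $N_0/8=\Omega(Q(n,\kappa))$ by \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
The instances of Prop.~\ref{prop:chains} have spectral norm at most $R\le\sqrt KR_K$, so they satisfy \eqref{eq:params}. This gives $\Omega(Q(n,\kappa))$, which suffices if $\kappa_K<9$. If $\kappa_K\ge9$, the instances of Prop.~\ref{prop:copies} with $r=R_K$ also satisfy \eqref{eq:params}, and they give $\Omega(\kappa_K)$.
\end{proof}

\section{Extension to Non-Convex Optimization}\label{sec:ncvx}

Suppose now that each score $\psi\pow{i}(y;\cdot)$ has a $(1/\eta)$-Lipschitz gradient, and that at every point these gradients satisfy the first two bounds in \eqref{eq:params}. Let $\lambda\ge0$, and let $\Delta_0\ge F(\wv_0)-F^*$ be a known positive bound. Denote by $F_\eta(\cdot\,;\wv)$ the objective with all scores linearized at $\wv$, plus $\frac1{2\eta}\norm{\cdot-\wv}^2$. As in \citet{dp} and \citet[Sec.~6]{pillutla}, we measure stationarity by the prox-gradient
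\[
\bm\varrho(\wv)=\frac1\eta\Big(\wv-\operatorname*{arg\,min}_{\zv}F_\eta(\zv;\wv)\Big).
\]

\begin{corollary}
Let $\eps\le R$. A point $\widehat\wv$ with $\E\norm{\bm\varrho(\widehat\wv)}^2\le\eps^2$ can be found with
\[
\E[N]=\bigO\Big(\Big\lceil\frac{\Delta_0}{\eta\eps^2}\Big\rceil\Big(\min\Big\{\frac{R^2}{\eps^2},\ \frac{\sqrt n\,R}\eps,\ n\Big(\frac R\eps\Big)^{2/3}\Big\}+\frac{R_K^2}{\eps^2}\Big)\Big)
\]
top-$K$ calls on linearized scores.
\end{corollary}
\begin{proof}
After a translation, minimizing $F_\eta(\cdot\,;\wv_{k-1})$ is an instance of \eqref{eq:prob} with regularization $\lambda'=\lambda+1/\eta$. Let $\wv_k$ be the solution given by Thm.~\ref{thm:upper} for the accuracy $\eps^2/(4\lambda')\le\eta\eps^2/4$. This subproblem has $\kappa=4R^2/\eps^2$ and $\kappa_K=4R_K^2/\eps^2$. The function $F_\eta(\cdot\,;\wv_{k-1})$ majorizes $F$, agrees with it at $\wv_{k-1}$, and is $(1/\eta)$-strongly convex. Hence
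\[
\E F(\wv_k)\le\E F(\wv_{k-1})-\frac\eta2\E\norm{\bm\varrho(\wv_{k-1})}^2+\frac{\eta\eps^2}4 .
\]
Sum over $k\le\bar k:=\lceil4\Delta_0/(\eta\eps^2)\rceil$, and draw $\widehat\wv$ uniformly from $\wv_0,\dots,\wv_{\bar k-1}$.
\end{proof}

When the term in $R_K$ is of lower order, the dependence on $\eps$ is $\eps^{-8/3}$. The bound of \citet[Prop.~37]{pillutla}, which assumes exact smoothing, scales as $\eps^{-3}$.

\section{Future Directions}

We showed that the worst-case cost of training with top-$K$ inference is $\Theta(Q(n,\kappa)+\kappa_K)$. Three questions remain. First, our lower bound does not cover the range $R_K<R/\sqrt K$. Second, we do not know whether the surrogate oracle alone attains the cube-root term, or whether that term can be reached with light arithmetic. Third, in graphical models whose $K$ best outputs differ in only a few components, $R_K$ is comparable to $R$, and our bound reduces to $\bigO(\kappa)$. By Thm.~\ref{thm:lower}, progress there requires further assumptions or another oracle. Inference procedures that return diverse outputs \citep{divmcuts} are a natural candidate.

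\end{document}
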